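# Integration of Fenchel subdifferentials of componentwise coercive functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper lower semicontinuous function with a continuous affine minorant, defined on a Banach space with the Radon–Nikodým property. We prove that Rockafellar's integration of $\partial f$ returns the closed convex hull of $f$ whenever this hull is coercive, up to a linear term, on each path-connected component of the set where it differs from $f$. This covers all epi-pointed functions. For functions that satisfy the condition without being epi-pointed, the conclusion holds in every Banach space.

**Key words** Fenchel subdifferential, integration, closed convex hull, epi-pointed function, parametric variational principle.

**AMS subject classification** *Primary* 52A41, 47H05; *Secondary* 46B22, 49J52.

**Abbreviated title** Integration without epi-pointedness

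## 1 Introduction

To integrate the subdifferential of a function is to reconstruct the function from its subgradients and one of its values. Rockafellar [14] solved this problem, by an explicit formula, for proper lower semicontinuous (lsc) convex functions on Banach spaces. His formula makes sense for any function $f$ whose Fenchel subdifferential $\partial f$ is not identically empty. It produces a lsc convex minorant $\widehat f$ of $f$, the *convex integral* of $\partial f$. One is thus led to ask:

$(\mathcal Q)$ For which functions $f$ does $\widehat f$ coincide with the closed convex hull $\overline{\mathrm{co}}\,f$?

In finite dimensions, Bachir, Daniilidis and Penot [2] proved the equality for lsc strongly coercive functions. Benoist and Daniilidis [3, Theorem 6] proved it for lsc functions that are *epi-pointed* in the sense of [5], and extended this theorem in [4] to Banach spaces with the Radon–Nikodým property (RNP). Correa, García and Hantoute [9] treated epi-pointed functions on general Banach spaces, using $\varepsilon$-subdifferentials or the subdifferential of a weak lsc envelope. Correa, Hantoute and Salas [11] treated a subclass of the epi-pointed functions on locally convex spaces. Epi-pointedness is removed in [13] and [10], but the data there are $\varepsilon$-subdifferentials, which carry more information than $\partial f$.

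Here we keep the exact subdifferential and weaken epi-pointedness. Let $f$ have a continuous affine minorant, and let $N_f$ be the set where $f\neq\overline{\mathrm{co}}\,f$. We ask only that $\overline{\mathrm{co}}\,f$ be coercive on each path-connected component of $N_f$, after subtraction of a linear functional that may depend on the component. For proper lsc functions on RNP spaces this gives $\widehat f=\overline{\mathrm{co}}\,f$ (Theorem 9), which strictly extends the theorems of [3] and [4] just quoted. In particular, no growth condition is needed when the components are bounded. If $f$ is not epi-pointed, then neither the RNP nor lower semicontinuity is needed. As a consequence, a proper lsc convex function which is not epi-pointed can be recovered from its subgradients on any sequence of concentric spheres with radii tending to infinity (Corollary 11).

Section 2 sets the notation and explains why an extension of this kind has to take the set $N_f$ into account. Section 3 contains the main result, its consequences, and examples concerning its hypotheses.

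## 2 Convex integration

Let $X$ be a real Banach space with dual $X^*$; both carry their norm topologies. The indicator function of a set $A$ is denoted by $I_A$. The word *component* always means path-connected component.

The function $f:X\to\mathbb R\cup\{+\infty\}$ is always proper and has a continuous affine minorant. It is assumed lsc only where this is stated. We write
$$f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\},\qquad g(x)=\overline{\mathrm{co}}\,f(x)=\sup_{x^*\in X^*}\{\langle x^*,x\rangle-f^*(x^*)\}.$$
Then $g$ is proper, lsc and convex, $g\le f$ and $g^*=f^*$. The Fenchel subdifferential is
$$\partial f(x)=\{x^*\in X^*: f(x)+f^*(x^*)=\langle x^*,x\rangle\}.$$
We shall also use the nonnegative quantity
$$D(x,x^*)=g(x)+g^*(x^*)-\langle x^*,x\rangle .$$
It vanishes exactly when $x^*\in\partial g(x)$, and $\inf_x D(x,x^*)=0$ for every $x^*\in\operatorname{dom}f^*$. Setting
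$$N_f=\{x\in X: g(x)<f(x)\},$$
we obtain from the definitions
$$\partial f(x)=\partial g(x)\ \text{ if }x\notin N_f,\qquad \partial f(x)=\emptyset\ \text{ if }x\in N_f. \tag{1}$$

Given $x_0\in\operatorname{dom}\partial f$, the convex integral of $\partial f$ is
$$\widehat f(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n}\langle x_i^*,x_{i+1}-x_i\rangle\Big\}, \tag{2}$$
where $x_{n+1}=x$, and the supremum runs over $n\ge1$, $x_1,\dots,x_n\in X$ and $x_i^*\in\partial f(x_i)$ for $0\le i\le n$. It is a lsc convex minorant of $f$, so $\widehat f\le g$. For the convex function $g$, the set $\operatorname{dom}\partial g$ is nonempty [7], and Rockafellar's theorem [14] gives
$$\widehat g=g\quad\text{for every choice of }x_0\in\operatorname{dom}\partial g. \tag{3}$$

The function $f$ is *epi-pointed* if $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$. Since $f^*$ is continuous on this interior, an equivalent condition is
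$$f\ge\langle z^*,\cdot\rangle+\alpha\|\cdot\|-\beta\quad\text{for some }z^*\in X^*,\ \alpha>0,\ \beta\in\mathbb R. \tag{4}$$
Clearly $f$ is epi-pointed if and only if $g$ is. We record a standard fact.

**Lemma 1** *Let $\varphi$ be proper, lsc, convex and not epi-pointed. For every continuous affine function $\ell$, the set $\{\varphi<\ell\}$ is empty or unbounded.*

**Proof** Suppose that $(\varphi-\ell)(u)=-\eta<0$ and that $(\varphi-\ell)(x)\ge0$ whenever $\|x-u\|\ge R$. For such $x$, convexity gives $(\varphi-\ell)(x)\ge-\eta+(\eta/R)\|x-u\|$. As $\varphi$ is bounded below on bounded sets, it satisfies (4), a contradiction. $\square$

The lemma shows that the phenomenon of [3, Example 1] is quite general.

**Example 2** Let $\varphi$ be as in Lemma 1, and let $\psi:X\to[0,+\infty)$ satisfy $\psi(x)\to0$ as $\|x\|\to\infty$. Then
$$\overline{\mathrm{co}}\,(\varphi+\psi)=\varphi. \tag{5}$$
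Indeed, let $\ell\le\varphi+\psi$ be continuous and affine, and let $\eta>0$. The set $\{\varphi<\ell-\eta\}\subseteq\{\psi>\eta\}$ is bounded, hence empty. Thus $\ell\le\varphi$.

Now take $x_0\in\operatorname{dom}\partial\varphi$ and $f(x)=\varphi(x)+\|x-x_0\|e^{-\|x\|}$. By (1) and (5), $\operatorname{dom}\partial f=\{x_0\}$, so that
$$\widehat f(x)=\varphi(x_0)+\sup\{\langle x^*,x-x_0\rangle:x^*\in\partial\varphi(x_0)\}.$$
Hence $\widehat f\ne\overline{\mathrm{co}}\,f$, unless $\varphi(x_0+\cdot)-\varphi(x_0)$ is positively homogeneous.

**Remark** In this example $f^*=\varphi^*$. Apart from the homogeneous case, therefore, no hypothesis on the conjugate alone can reach beyond epi-pointed functions.

## 3 Componentwise coercive functions

We now introduce the class of functions for which we answer $(\mathcal Q)$.

**Definition 3** *The function $f$ is called componentwise coercive if for every component $M$ of $N_f$ there exists $z^*\in X^*$ such that the set*
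$$\{x\in M:\ g(x)-\langle z^*,x\rangle\le r\}$$
*is bounded for every $r\in\mathbb R$.*

Epi-pointed functions are componentwise coercive, by (4) applied to $g$. So are lsc convex functions, for which $N_f=\emptyset$, and all functions for which the components of $N_f$ are bounded.

The dependence of $z^*$ on $M$ is useful. The function $f(a,b)=b^2+\min\{|a|,1\}$ on $\mathbb R^2$ has hull $b^2$ and is not epi-pointed. It is componentwise coercive, since $b^2+a$ is coercive on $\{a>0\}$ and $b^2-a$ is coercive on $\{a<0\}$.

As in the proof of [3, Theorem 6], we shall start from a sum (2) for $g$ and exchange its pairs, one at a time, for pairs of $\partial f$. We say that $f$ has the *exchange property* if, whenever $u^*\in\partial g(u)$, $p\in\operatorname{dom}f^*$, $x\in X$ and $\varepsilon>0$, there exist $y\in X$ and $y^*\in\partial f(y)$ such that
$$\Delta(y,y^*):=\langle p,y-u\rangle+\langle y^*,x-y\rangle-\langle u^*,x-u\rangle\ge-\varepsilon .$$
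Two other expressions for $\Delta$ will be needed:
$$\Delta(y,y^*)=\langle p-u^*,y-u\rangle+\langle y^*-u^*,x-y\rangle, \tag{6}$$
$$\Delta(y,y^*)=\langle p-y^*,y-u\rangle+\langle y^*-u^*,x-u\rangle. \tag{7}$$

**Lemma 4** *If $f$ has the exchange property, then $\operatorname{dom}\partial f\ne\emptyset$, and $\widehat f=g$ for every choice of $x_0\in\operatorname{dom}\partial f$.*

**Proof** The first assertion follows from $\operatorname{dom}\partial g\neq\emptyset$. Let $x_0\in\operatorname{dom}\partial f$. By (1), $f(x_0)=g(x_0)$ and $\partial f(x_0)=\partial g(x_0)$. Fix $\bar x\in X$ and a real number $r<g(\bar x)$. By (3) there are pairs $x_i^*\in\partial g(x_i)$, $0\le i\le n$, and $\varepsilon>0$ such that
$$r+n\varepsilon<f(x_0)+\sum_{i=0}^n\langle x_i^*,x_{i+1}-x_i\rangle,\qquad x_{n+1}=\bar x.$$
For $i=1,\dots,n$ in turn, apply the exchange property with $(u,u^*)=(x_i,x_i^*)$, $x=x_{i+1}$ and $p$ equal to the current value of $x_{i-1}^*$. Replacing $(x_i,x_i^*)$ by the resulting pair $(y,y^*)$ changes the sum by $\Delta(y,y^*)\ge-\varepsilon$. After $n$ steps all pairs lie in the graph of $\partial f$, so $r<\widehat f(\bar x)$. Hence $g\le\widehat f$. $\square$

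To find the new pairs we shall construct path-connected subsets of $\operatorname{dom}\partial g$ that are too large to fit in one component of $N_f$. The tool is a parametric form of the Brøndsted–Rockafellar theorem. Parametric versions of the Borwein–Preiss principle [6] are due to Georgiev [12] and Veselý [15], and the latter used them to prove that $\operatorname{dom}\partial g$ is path-connected. The next lemma is a variant of their results, which we prove in the form we need.

**Lemma 5** *Let $P$ be a metric space. Let $v:P\to X$, $q:P\to X^*$ and $s:P\to(0,+\infty)$ be continuous, with $D(v(t),q(t))\le s(t)^2$ for all $t\in P$. Then there exist a continuous map $y:P\to X$ and a map $y^*:P\to X^*$ such that, at every point of $P$,*
$$y^*\in\partial g(y),\qquad\|y-v\|\le3s,\qquad\|y^*-q\|\le2s,\qquad D(y,q)\le2s^2. \tag{8}$$

**Proof** Put $v_0=v$, $e_n=4^{-n}s^2$ and $h_0(t,x)=g(x)-\langle q(t),x\rangle$. We construct continuous maps $v_n:P\to X$ such that, with
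$$h_{n+1}(t,x)=h_n(t,x)+2^{-n}s(t)\|x-v_n(t)\|,\qquad m_n(t)=\inf_x h_n(t,x),$$
we have
$$h_n(t,v_n(t))\le m_n(t)+e_n(t). \tag{9}$$
For $n=0$ this is the hypothesis, and $m_0=-g^*\circ q$ is finite.

Suppose $v_0,\dots,v_n$ are given. We first check that $m_{n+1}$ is continuous. For $t$ near $t_0$ we have $\|q(t)-q(t_0)\|\le s(t_0)/4$ and $s(t)\ge s(t_0)/2$, whence
$$h_{n+1}(t,x)\ge m_0(t_0)+\tfrac14s(t_0)\|x\|-\tfrac12s(t_0)\|v_0(t)\|.$$
Also, $h_{n+1}(t,\bar x)$ is bounded above near $t_0$ for any fixed $\bar x\in\operatorname{dom}g$. So, for $t$ near $t_0$, the infimum defining $m_{n+1}(t)$ may be restricted to a fixed bounded subset of $\operatorname{dom}g$. On that subset $h_{n+1}(t,\cdot)-h_{n+1}(t_0,\cdot)\to0$ uniformly as $t\to t_0$. This proves continuity.

The sets
$$\{t\in P:\ h_{n+1}(t,x)<m_{n+1}(t)+e_{n+1}(t)\},\qquad x\in\operatorname{dom}g,$$
therefore form an open cover of $P$. Take a locally finite partition of unity $(\theta_x)$ subordinate to it, and put $v_{n+1}(t)=\sum_x\theta_x(t)\,x$. This map is continuous, and it satisfies (9) because $h_{n+1}(t,\cdot)$ is convex.

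We now omit the variable $t$. By (9),
$$m_{n+1}\le h_{n+1}(v_n)=h_n(v_n)\le m_n+e_n,$$
and consequently
$$m_n+2^{-n}s\|v_{n+1}-v_n\|\le h_{n+1}(v_{n+1})\le m_n+e_n+e_{n+1}.$$
Thus $\|v_{n+1}-v_n\|\le\frac54\,2^{-n}s$. It follows that $(v_n)$ converges locally uniformly to a continuous map $y$ with $\|y-v\|\le3s$. Moreover
$$h_0(v_n)\le h_n(v_n)\le m_0+\sum_{i\le n}e_i\le m_0+2s^2,$$
so lower semicontinuity gives $D(y,q)\le2s^2$.

Finally, $h_n$ is the sum of $h_0$ and a $2s$-Lipschitz function. Hence (9) yields $h_0(v_n)\le h_0(x)+2s\|x-v_n\|+e_n$ for all $x\in X$. Passing to the limit, we see that $y$ minimizes the convex function $g-\langle q,\cdot\rangle+2s\|\cdot-y\|$. The subdifferential sum rule provides $y^*\in\partial g(y)$ with $\|y^*-q\|\le2s$. $\square$

In finite dimensions, a convex function which is not epi-pointed is affine along some direction. In infinite dimensions there may be no such direction, and the following lemma takes its place.

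**Lemma 6** *Suppose that $f$ is not epi-pointed. Let $u^*\in\partial g(u)$, $p\in\operatorname{dom}f^*$ and $z^*\in X^*$. Then there exist unit vectors $d_k\in X$ such that $D(u+\rho d_k,u^*)\to0$ for every $\rho>0$, and*
$$\liminf_{k\to\infty}\langle p-u^*,d_k\rangle\ge0,\qquad\liminf_{k\to\infty}\langle z^*-u^*,d_k\rangle\ge0 .$$

**Proof** Put $\psi(w)=D(u+w,u^*)$, $a=p-u^*$, $b=z^*-u^*$ and $\gamma=D(u,p)$. The function $\psi$ is convex, nonnegative, zero at the origin and not epi-pointed. The Fenchel inequality for $p$ gives
$$\langle a,w\rangle\le\psi(w)+\gamma\quad\text{for all }w\in X. \tag{10}$$
For each $k\ge1$ there is $w_k$ with $r_k:=\|w_k\|\ge k^2$ and
$$\psi(w_k)\le\langle k^{-1}a+k^{-2}b,w_k\rangle+k^{-3}r_k .$$
Otherwise the reverse inequality would hold outside a ball, and the nonnegative function $\psi$ would satisfy (4).

Set $d_k=w_k/r_k$ and $\eta_k=\psi(w_k)/r_k$. Then
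$$0\le\eta_k\le k^{-1}\langle a,d_k\rangle+k^{-2}\langle b,d_k\rangle+k^{-3}. \tag{11}$$
Hence $\eta_k\to0$ and $\langle a,d_k\rangle\ge-(\|b\|+1)/k$. By (10), $\langle a,d_k\rangle\le\eta_k+\gamma k^{-2}$. Inserting this into (11), we get
$$0\le(1-k^{-1})\eta_k\le k^{-2}\langle b,d_k\rangle+(\gamma+1)k^{-3},$$
so $\langle b,d_k\rangle\ge-(\gamma+1)/k$. Finally, convexity gives $\psi(\rho d_k)\le\rho\eta_k$ as soon as $r_k\ge\rho$. $\square$

The next proposition is the main step.

**Proposition 7** *If $f$ is componentwise coercive and not epi-pointed, then it has the exchange property.*

**Proof** Fix $u,u^*,p,x,\varepsilon$ as in the exchange property, and choose $\delta\in(0,1)$ with
$$\delta\,\big(9+3\|p-u^*\|+2\|x-u\|\big)\le\varepsilon .$$
Consider the set
$$P=\big\{(w,s)\in X\times(0,+\infty):\ D(u+w,u^*)\le s^2,\ \ s(1+\|w\|)\le\delta,\ \ \langle p-u^*,w\rangle\ge-\delta\big\}.$$
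It contains $\{0\}\times(0,\delta]$. If $(w,s)\in P$, then $(\lambda w,s)\in P$ for all $\lambda\in[0,1]$, because $D(\cdot,u^*)$ is convex and vanishes at $u$. So $P$ is path-connected.

Apply Lemma 5 with $v(w,s)=u+w$ and $q\equiv u^*$. By (6) and (8), at every point of $P$,
$$\Delta(y,y^*)\ge-\delta-3s\|p-u^*\|-2s\big(\|x-u\|+\|w\|+3s\big)\ge-\varepsilon .$$
In view of (1), it remains to show that $y(P)$ is not contained in $N_f$.

Suppose that it is. Since $y$ is continuous, $y(P)$ lies in a single component $M$ of $N_f$. Let $z^*$ be associated with $M$ by Definition 3, and let $(d_k)$ be given by Lemma 6. Fix $\rho>0$ and put $s=\delta/(1+\rho)$. For $k$ large enough,
$$(\rho d_k,s)\in P\quad\text{and}\quad\langle u^*-z^*,\rho d_k\rangle\le1 .$$
For such a $k$, let $y_\rho=y(\rho d_k,s)\in M$. By (8), $\|y_\rho-u\|\ge\rho-3$, while
$$\begin{aligned}
g(y_\rho)-\langle z^*,y_\rho\rangle&=D(y_\rho,u^*)-g^*(u^*)+\langle u^*-z^*,y_\rho\rangle\\
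&\le3-g^*(u^*)+\langle u^*-z^*,u\rangle+3\|u^*-z^*\| .
\end{aligned}$$
The last expression does not depend on $\rho$. Thus $g-z^*$ has an unbounded sublevel set on $M$, contrary to the choice of $z^*$. $\square$

The same method applies to epi-pointed functions. It allows us to replace the RNP by the following condition on the components.

$(\mathcal F)$ *If $M$ is a component of $N_f$ and $(g+I_M)^*=f^*$ on a nonempty open set $U\subseteq\operatorname{dom}f^*$, then $f^*$ is Fréchet differentiable at some point of $U$.*

By a theorem of Collier [8], if $X$ has the RNP, then every proper weak\* lsc convex function on $X^*$ is Fréchet differentiable on a dense subset of the interior of its domain. So $(\mathcal F)$ is automatic in such spaces.

**Proposition 8** *If $f$ is lsc, epi-pointed and satisfies $(\mathcal F)$, then it has the exchange property.*

**Proof** We first show that the range of $\partial f$ is dense in $\operatorname{int}(\operatorname{dom}f^*)$. Suppose that it misses an open ball $B(q_0,3\delta)\subseteq\operatorname{dom}f^*$. Put $U=B(q_0,\delta)$ and
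$$P=\{(q,v,s)\in U\times X\times(0,\delta]:\ D(v,q)<s^2\}.$$
This set is path-connected. Indeed, each $(q,v,s)\in P$ is joined to $(q,v,\delta)$ by a segment in $P$. For fixed $q$, the set $\{v:D(v,q)<\delta^2\}$ is nonempty and convex, so all points of $P$ over $q$ lie in one component. Since $D(v,\cdot)$ is continuous on $U$ for $v\in\operatorname{dom}g$, that component is a locally constant function of $q$, hence constant.

Apply Lemma 5 to the three coordinate maps of $P$. Then $y^*$ takes its values in $B(q_0,3\delta)$, so $y(P)\subseteq N_f$ by (1). Hence $y(P)$ lies in one component $M$. For $q\in U$ and $s\in(0,\delta]$ there is $v$ with $(q,v,s)\in P$, and (8) gives
$$f^*(q)\ge(g+I_M)^*(q)\ge\langle q,y\rangle-g(y)\ge f^*(q)-2s^2 .$$
Thus $(g+I_M)^*=f^*$ on $U$. By $(\mathcal F)$, $f^*$ is Fréchet differentiable at some $q\in U$.

We now use a classical argument (see [1]). Take $(a_n)$ with $\varepsilon_n:=f(a_n)+f^*(q)-\langle q,a_n\rangle\to0$. For every $\tau>0$,
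$$\tau\|a_n-a_m\|\le\sup_{\|e\|\le1}\big\{f^*(q+\tau e)+f^*(q-\tau e)-2f^*(q)\big\}+\varepsilon_n+\varepsilon_m .$$
The supremum is $o(\tau)$ as $\tau\to0$, so $(a_n)$ converges to some $a\in X$. Since $f$ is lsc, $q\in\partial f(a)$. This contradiction proves the density.

Now fix $u,u^*,p,x,\varepsilon$. Choose an open ball $W\subseteq\operatorname{dom}f^*$ on which $f^*$ is bounded, so that $c:=\sup_{w^*\in W}D(u,w^*)$ is finite. For $0<t<1/2$, the set $(1-t-t^2)u^*+tp+t^2W$ is open and contained in $\operatorname{dom}f^*$. Hence there are $w^*\in W$ and $y\in X$ with
$$y^*:=(1-t-t^2)u^*+tp+t^2w^*\in\partial f(y).$$
Adding the inequalities $\langle w^*,y\rangle\le g(y)+g^*(w^*)$ and $\langle y^*,u-y\rangle\le g(u)-g(y)$, we find $\langle w^*-y^*,y-u\rangle\le c$. By the monotonicity of $\partial g$,
$$t\langle p-y^*,y-u\rangle=(1-t-t^2)\langle y^*-u^*,y-u\rangle-t^2\langle w^*-y^*,y-u\rangle\ge-t^2c .$$
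Since $\|y^*-u^*\|=O(t)$, formula (7) gives $\Delta(y,y^*)\ge-\varepsilon$ for small $t$. $\square$

Combining these results, we obtain our main theorem.

**Theorem 9** *Let $X$ be a Banach space and let $f:X\to\mathbb R\cup\{+\infty\}$ be a proper, componentwise coercive function with a continuous affine minorant. Assume one of the following:*

(a) *$f$ is not epi-pointed;*

(b) *$f$ is lsc and $X$ has the RNP;*

(c) *$f$ is lsc and satisfies $(\mathcal F)$.*

*Then $\operatorname{dom}\partial f\ne\emptyset$, and $\widehat f=\overline{\mathrm{co}}\,f$ for every choice of $x_0\in\operatorname{dom}\partial f$.*

**Proof** If $f$ is not epi-pointed, it has the exchange property by Proposition 7. Otherwise (b) or (c) holds. As (b) implies (c), Proposition 8 then gives the exchange property. In both cases Lemma 4 applies. $\square$

The theorem can be used without knowing $\overline{\mathrm{co}}\,f$ in advance.

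**Corollary 10** *Let $\varphi$ be proper, lsc and convex. Let $f\ge\varphi$ be proper, and suppose that every component of $\{f>\varphi\}$ is bounded.*

(i) *If $f$ is lsc and $X$ has the RNP, then $\operatorname{dom}\partial f\neq\emptyset$ and $\widehat f=\overline{\mathrm{co}}\,f$.*

(ii) *If $\varphi$ is not epi-pointed, then $\operatorname{dom}\partial f\neq\emptyset$ and $\widehat f=\overline{\mathrm{co}}\,f=\varphi$.*

**Proof** Since $\varphi\le g\le f$, we have $N_f\subseteq\{f>\varphi\}$. So $f$ is componentwise coercive, and (i) follows from Theorem 9(b). For (ii), let $\ell\le f$ be continuous and affine. The convex set $\{\varphi<\ell\}$ is contained in $\{f>\varphi\}$, hence is bounded, hence is empty by Lemma 1. Thus $g=\varphi$, and Theorem 9(a) applies. $\square$

For instance, on a Hilbert space the function $f(x)=\varphi(x)+\sin^2\|x\|$ satisfies $\widehat f=\overline{\mathrm{co}}\,f$ for *every* proper lsc convex $\varphi$. Part (ii) also sharpens Rockafellar's formula (3).

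**Corollary 11** *Let $\varphi$ be proper, lsc, convex and not epi-pointed on a Banach space $X$. Let $K\subseteq X$ be any set such that every component of $X\setminus K$ is bounded. Then $K$ meets $\operatorname{dom}\partial\varphi$. For every $x_0\in K\cap\operatorname{dom}\partial\varphi$, formula (2) for $\varphi$, restricted to points $x_1,\dots,x_n\in K$, yields $\varphi$.*

**Proof** The convex set $\operatorname{dom}\varphi$ is unbounded by Lemma 1, so it meets $K$. Apply Corollary 10(ii) to $f=\varphi+I_K$, and use (1). $\square$

The next statement extends [3, Corollary 7].

**Corollary 12** *If $f$ and $h$ both satisfy the hypotheses of Theorem 9 and $\partial f=\partial h$, then $\overline{\mathrm{co}}\,f=\overline{\mathrm{co}}\,h+c$ for some $c\in\mathbb R$.*

**Proof** With a common point $x_0$, formula (2) gives $\widehat f=\widehat h+f(x_0)-h(x_0)$. $\square$

We close by examining the hypotheses of Theorem 9.

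**Remarks** 1. Condition $(\mathcal F)$ cannot be dropped from (c). Let $B$ be the closed unit ball of $c_0$, and let $f(x)=\sum_{n\ge1}2^{-n}(1-x_n^2)$ on $B$ and $f=+\infty$ elsewhere. This function is lsc and epi-pointed. Every point of $B$ is a convex combination of points of $B$ whose first $m$ coordinates are $\pm1$, and $f\le2^{-m}$ at such points. Hence $g=I_B$. Since $f>0$, we get $\operatorname{dom}\partial f=\emptyset$.

2. Condition $(\mathcal F)$ does go beyond the RNP. It holds for every $f$ on $c_0$ such that $g=I_B$ and each component of $N_f$ has diameter less than $2$, although $f^*=\|\cdot\|_1$ is then nowhere Fréchet differentiable. Indeed, suppose that $I_M^*=\|\cdot\|_1$ on a nonempty open set $U$. Choose a finitely supported $q\in U$, an index $n$ outside its support, and $\tau>0$ with $q\pm\tau e_n^*\in U$, where $e_n^*$ is the $n$-th coordinate functional. Evaluating at these two points shows that $M$ has points whose $n$-th coordinate is arbitrarily close to $1$, and likewise for $-1$. So $M$ has diameter $2$.

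3. In Definition 3 one cannot replace $g$ by $f$. On $\mathbb R^2$ let $K=\{b>0,\ ab\ge1\}\cup\{b\le-1\}$ and $f(a,b)=|b|+I_K(a,b)$. Affine minorants of $f$ do not depend on $a$, and it follows that $g(a,b)=|b|$. Thus $f=+\infty$ on $N_f$. However, $\partial f\subseteq\partial h$ for $h(a,b)=\max\{b,-b-2\}$. With $x_0=(1,1)$ we obtain $\widehat f\le h$, so $\widehat f\ne g$.

4. Componentwise coercivity is not necessary for the equality $\widehat f=\overline{\mathrm{co}}\,f$, as the function $\min\{\|x\|,1\}$ of [3] shows on $\mathbb R^2$.

In finite dimensions it suffices to test straight lines instead of components. The resulting statement contains both Theorem 6 and Corollary 8 of [3].

**Corollary 13** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lsc, with an affine minorant. Suppose that $N_f$ contains no line on which $\overline{\mathrm{co}}\,f$ is affine. Then $\operatorname{dom}\partial f\ne\emptyset$ and $\widehat f=\overline{\mathrm{co}}\,f$.*

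**Proof** By Theorem 9(b) we may assume that $f$ is not epi-pointed. Then $\operatorname{dom}f^*$ lies in a hyperplane $\{\langle\cdot,e\rangle=\alpha\}$ with $e\ne0$, and so $g(z+te)=g(z)+t\alpha$ for all $z$ and $t$. Let $u^*\in\partial g(u)$. By hypothesis, some point $y=u+te$ lies outside $N_f$, and then $u^*\in\partial f(y)$. For every $p\in\operatorname{dom}f^*$, formula (6) gives $\Delta(y,u^*)=t\langle p-u^*,e\rangle=0$. Lemma 4 concludes the proof. $\square$

In infinite dimensions, by contrast, components cannot be replaced by lines, or even by arbitrary convex subsets of $N_f$.

**Example 14** On $\ell^2$ let $Ax=(x_n/n)_{n\ge1}$, $C=\{x:\|Ax\|\le1\}$ and
$$f(x)=I_C(x)+\max\{0,\ \|Ax\|-1+e^{-\|x\|}\}.$$
The function $f$ is lsc. Since $C$ is symmetric and unbounded, $I_C$ is not epi-pointed. On $C$ the second term is at most $e^{-\|x\|}$, so (5) gives $g=I_C$ and
$$N_f=\{x:\ 1-e^{-\|x\|}<\|Ax\|\le1\}.$$
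This set contains the boundary of $C$ but not the origin. Hence the range of $\partial f$ is $\{0\}$, and $\widehat f=0\ne\overline{\mathrm{co}}\,f$.

Nevertheless, every convex subset $S$ of $N_f$ is bounded. Suppose that $w_k\in S$ and $\|w_k\|\to\infty$, and let $x\in S$. The midpoints $m_k=(x+w_k)/2$ belong to $N_f$ and $\|m_k\|\to\infty$, so $\|Am_k\|\to1$. Since $\|Am_k\|\le(\|Ax\|+1)/2$, this forces $\|Ax\|=1$. Thus $A(S)$ is a convex subset of the unit sphere of $\ell^2$, hence a single point. As $A$ is injective, $S$ is a single point, a contradiction.
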